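\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[text={5.8in,8.3in},centering]{geometry}
\usepackage{natbib}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\newtheorem{defn}[thm]{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}

\title{A complexity dichotomy for conditioned chemical reaction networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider a mass-action reaction process $X$ with known initial state, of which linear combinations $L_kX(t_k)$ are recorded without error. We ask when the likelihood can be approximated, and the conditioned process simulated, in time polynomial in the size of the network, the number of observations, the counts, the rates and the horizon. Both tasks take polynomial time if each species is either counted or hidden and all reactions are of the types $A\to B$, $\emptyset\to A$, $A\to\emptyset$, $\emptyset\to A+B$, $\emptyset\to2A$ and $2A\to\emptyset$. The proof reduces them to counting perfect matchings. This class is maximal: in networks of conversions $A\to B$, one reaction of any other type makes both tasks NP-hard in the worst case, and so does any observation matrix that confounds species. The single reaction can be replaced by any fixed network without inflow and outflow that does not consist of conversions only, whatever its rate constants. Unless $\mathrm{NP}=\mathrm{RP}$, the hard cases admit no guided process that can be simulated in polynomial time and has weights with polynomially bounded second moment.
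\end{abstract}

\maketitle

\section{Introduction}

Stochastic reaction networks describe gene expression, enzyme kinetics, epidemics and migration. The data are usually counts taken at separate times. Fitting the model then requires the likelihood of these counts, or samples of the paths that connect them. Many methods exist for both purposes. This paper asks for which networks an efficient method can exist at all.

\subsection{Chemical reaction networks}
A network has species $S_1,\dots,S_d$ and finitely many reactions $\nu\to\nu'$. Here $\nu\ne\nu'$ are \emph{complexes}, that is, vectors in $\mathbb{Z}_{\ge0}^d$ listing the molecules consumed and produced. A reaction is an \emph{inflow} if $\nu=0$, an \emph{outflow} if $\nu'=0$, and a \emph{conversion} if it has the form $A\to B$. We say that it is of \emph{matching type} if it has one of the forms
\begin{equation}\label{eq:types}
A\to B,\quad \emptyset\to A,\quad A\to\emptyset,\quad \emptyset\to A+B,\quad \emptyset\to2A,\quad 2A\to\emptyset .
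\end{equation}
The first three are the \emph{monomolecular} reactions. The list contains every reaction that involves at most two molecules in total, except $A+B\to\emptyset$.

\subsection{Statistical problem}
The vector of counts $X(t)$ starts from a known $x_0$, and we are given the event
\[
\cE=\{L_kX(t_k)=v_k,\ k=1,\dots,n\},\qquad 0=t_0<t_1<\dots<t_n .
\]
We wish to approximate the likelihood $h=\PP(\cE)$ to small relative error, and to sample the path of $X$ under $\PP^h=\PP(\,\cdot\mid\cE)$. We call $L_k$ a \emph{coordinate observation} if its rows are rows of the identity matrix, so that each species is either counted or hidden at time $t_k$. Other matrices arise when an instrument records, say, only the total of two species.

For a fixed network that conserves mass, the state space is polynomial in the counts and both tasks are matters of linear algebra. The degree of the polynomial grows with $d$. Our question is when this exponential dependence on the network can be avoided.

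\subsection{Approach: conditioning by matching}
Regard each observed molecule as a point in space and time. For the reactions \eqref{eq:types}, a path that explains the data joins these points in pairs or leaves them single, and we show that the likelihood is close to a weighted count of matchings.

Other reactions tie three or more points together, or keep molecules of different species apart. We show that one such reaction suffices to encode an NP-complete problem, because it can be used at many different times. Chains of conversions act as delay lines that bring molecules to the reaction at chosen moments, and the conditioning forces the products to leave at chosen moments.

\subsection{Related literature}
Our starting point is \citet{CM}. They replace the Doob transform by a guiding function $g$, give conditions for $\PP^h\ll\PP^g$, and find that none of the choices they compare is best in all respects. Earlier guides are due to \citet{Fe} and \citet{GS}. \citet{RY} interpolate reaction counts by Poisson processes, and \citet{GHS} exponentiate truncated generators. To our knowledge, none of these methods has a cost bound that is polynomial in $d$ for arbitrary data. \citet{JH} solve the master equation of monomolecular networks, but their formula has exponentially many terms.

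On the side of complexity, \citet{Es} and \citet{Al} study reachability, that is, whether $h>0$, for restricted reaction types. Matchings already appear in the tractable cases of the latter paper. \citet{So} studies forward prediction. \citet{Sh} show that exact inference from aggregate counts of independent individuals is NP-hard. We are not aware of a classification for approximate likelihoods or conditioned paths.

Several of our tools are borrowed. Perfect matchings are counted by the algorithm of \citet{JSV} in bipartite graphs, and by that of the recent preprint \citet{OA} in general graphs; see also \citet{LM}. Sampling associations between observations as matchings is familiar from target tracking \citep{ORS}. Passing from a product formula for a semigroup to matchings follows \citet{BG}. Reusing one device in many time slots is a known idea in optics \citep{Mo}.

\subsection{Contribution}
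Allow conversions and coordinate observations, together with any further collection of reaction types and observation matrices. We decide the worst-case complexity of every such problem.
\begin{itemize}
\item If all reactions are of matching type and all observations are coordinate observations, both tasks take polynomial time, for all data (Theorem~\ref{thm:easy}).
\item One reaction of any other type makes both tasks NP-hard, already for a single complete observation (Theorem~\ref{thm:single}).
\item So does any observation matrix that is not equivalent to a coordinate observation (Theorem~\ref{thm:obs}).
\end{itemize}
We also show that hardness does not depend on isolating one reaction or on tuning its rate. Fix any network without inflow and outflow, with any positive rational rate constants. Its extensions by conversions are tractable if it consists of conversions only, and hard otherwise (Corollary~\ref{cor:closed}). In every hard case, guiding cannot be efficient unless $\mathrm{NP}=\mathrm{RP}$ (Proposition~\ref{prop:conseq}).

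\subsection{Outline}
Section~\ref{sec:setting} defines the computational problem and gives examples. The algorithm is in Section~\ref{sec:easy}. Hard reactions are treated in Section~\ref{sec:hard} and hard observations in Section~\ref{sec:obs}. Open questions are discussed in Section~\ref{sec:disc}. The longer estimates are proved in the appendices.

\subsection{Frequently used notation}
We write $|x|=\sum_a|x_a|$, $x!=\prod_ax_a!$, $z^x=\prod_az_a^{x_a}$ and $(u)_k=u(u-1)\cdots(u-k+1)$. Inequalities between vectors or matrices hold entrywise. The \emph{order} of $\nu\to\nu'$ is $|\nu|$. The reaction is \emph{increasing}, \emph{preserving} or \emph{decreasing} if $|\nu'|$ is larger than, equal to or smaller than $|\nu|$.

\section{Chemical reaction processes}\label{sec:setting}

Reaction $\ell$ moves the Markov process $X$ by $\xi_\ell=\nu'_\ell-\nu_\ell$, with intensity
\[
\lambda_\ell(x)=\kappa_\ell\prod_{a=1}^d(x_a)_{\nu_{a\ell}},\qquad \kappa_\ell>0 .
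\]
We put $\lambda=\sum_\ell\lambda_\ell$. Paths that explode before $t_n$ are excluded from $\cE$.

\subsection{Tractable and hard families}
An \emph{instance} consists of a network, its rate constants, $x_0$ and the data $(t_k,L_k,v_k)_{k\le n}$, all rational. Its \emph{size} $\sigma$ is the length of this description plus $|x_0|+\sum_k|v_k|+t_n+\max_\ell\kappa_\ell$. So the cost of an algorithm may grow polynomially with the counts and rates, as that of forward simulation does.

\begin{defn}
A family of instances is \emph{tractable} if there are randomised algorithms, running in time polynomial in $\sigma$ and $1/\eps$, that do the following.
\begin{enumerate}
\item Return $\hat h$ such that $|\hat h-h|\le\eps h$ with probability at least $3/4$.
\item If $h>0$, return a path on $[0,t_n]$ whose law is within $\eps$ of $\PP^h$ in total variation.
\end{enumerate}
Drawing a jump time from a truncated exponential distribution counts as one step.
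\end{defn}

\begin{defn}\label{def:hard}
A family is \emph{hard} if, for some NP-complete search problem, every sufficiently large input $\varphi$ can be mapped in polynomial time to an instance in the family and a rational $\theta>0$, such that
\begin{enumerate}
\item[(H1)] $h\ge\theta$ if $\varphi$ has a solution;
\item[(H2)] $\PP(\cE\text{ and the path does not reveal a solution of }\varphi)\le\theta/10$.
\end{enumerate}
A path \emph{reveals} a solution if a fixed polynomial-time rule reads one off from it.
\end{defn}

\begin{prop}\label{prop:conseq}
Suppose that a family is hard and $\mathrm{NP}\ne\mathrm{RP}$. Then no randomised polynomial-time algorithm does any of the following for all its instances.
\begin{enumerate}
\item Estimate $h$ within a factor $2$, with probability $3/4$.
\item If $h>0$, sample from $\PP^h$ within total variation distance $1/2$.
\item If $h>0$, sample from a law $\PP^g\gg\PP^h$ for which $\mathbb{E}^g[(\mathrm{d}\PP^h/\mathrm{d}\PP^g)^2]$ is bounded by a polynomial in $\sigma$.
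\end{enumerate}
\end{prop}
\begin{proof}
If $\varphi$ has no solution, then $h\le\theta/10$. So (1) would give $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$. If $\varphi$ has a solution, the event $G$ that the path reveals one satisfies $\PP^h(G)\ge9/10$. An algorithm for (2) then finds a solution with probability at least $2/5$. In (3), the Cauchy--Schwarz inequality gives
$\PP^h(G)^2\le\PP^g(G)\,\mathbb{E}^g[(\mathrm{d}\PP^h/\mathrm{d}\PP^g)^2]$,
so polynomially many draws find a solution with probability at least $1/2$.
\end{proof}

Part (3) covers every way of constructing a guide in polynomial time, including learning it from simulations. It does not require the weights to be computable.

\subsection{Examples}
\begin{ex}[Compartments]
Individuals arrive, migrate between $d$ sites and die, and some of the sites are counted on each of $n$ occasions. This is tractable. It remains so if individuals also arrive in pairs, or annihilate in pairs within a site.
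\end{ex}

\begin{ex}[Gene expression and enzyme kinetics]\label{ex:gtt}
The two main examples of \citet{CM} are
\begin{gather*}
G\to G+M,\quad M\to M+P,\quad M\to\emptyset,\quad P\to\emptyset,\\
\text{and}\qquad S+E\rightleftharpoons SE\to P+E .
\end{gather*}
Each has an increasing reaction and no inflow. By Theorem~\ref{thm:fixed}(a), one copy of either network, coupled to a system of conversions, is hard.
\end{ex}

\begin{ex}[Epidemics]
By Theorem~\ref{thm:fixed}(c), the same holds for $S+I\to2I$, $I\to R$, however small the infection rate is.
\end{ex}

\section{Networks that can be conditioned in polynomial time}\label{sec:easy}

\subsection{First ideas}
In a monomolecular network the molecules move independently. The future of a molecule that has just been counted depends only on its species. It therefore suffices to match each observed molecule with its next appearance, or to declare that it has none.

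The reaction $2A\to\emptyset$ destroys independence. Over a short time $\tau$ it contributes the survival factor $\exp(-\tau c\,x(x-1))$, where $c$ is its rate constant. This is nearly the probability that $x$ molecules, placed at random in $1/(2c\tau)$ boxes, land in different boxes. Exclusion of this kind is what a matching expresses.

\begin{thm}\label{thm:easy}
The instances with reactions of matching type and coordinate observations form a tractable family.
\end{thm}

We rely on the following result.

\begin{thm}[\citealp{JSV} for bipartite graphs; \citealp{OA} in general]\label{thm:pm}
The number of perfect matchings of a simple graph can be approximated within a factor $1\pm\eps$, with probability $1-\delta$, in time polynomial in the size of the graph, $1/\eps$ and $\log(1/\delta)$.
\end{thm}

\begin{rem}
For monomolecular networks we use only the bipartite case. For the full list \eqref{eq:types} the general case cannot be avoided. Indeed, take a reaction $\emptyset\to S_a+S_b$ with rate one for each of the $m$ edges $ab$ of a graph. Start from $0$ and observe $X(1)=(1,\dots,1)$. Then $e^mh$ is the number of perfect matchings.
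\end{rem}

We need a standard extension. Give the edges and vertices of a graph nonnegative rational weights. Its \emph{matching sum} is the sum, over all matchings, of the product of the weights of the chosen edges and of the uncovered vertices.

\begin{lem}\label{lem:md}
Matching sums can be approximated as in Theorem~\ref{thm:pm}.
\end{lem}
\begin{proof}
Add $k$ new vertices, and join each to every old vertex by an edge carrying the weight of that vertex. The perfect matchings of the new graph have total weight $k!$ times the contribution of the matchings with $k$ uncovered vertices. In a bipartite graph, add the appropriate number of new vertices to each side separately. It remains to remove edge weights, which we may scale to positive integers.

For an edge $uv$ of weight $w$, take an acyclic digraph of size $O(\log 2w)$ with exactly $w$ paths from $u$ to $v$. Split each internal vertex into an entry and an exit joined by an edge, and let the arcs join exits to entries. In a perfect matching, this bipartite gadget covers either both of $u,v$, in $w$ ways, or neither, in one way.
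\end{proof}

\subsection{Discretisation with relative error}
In the rest of this section the instance is as in Theorem~\ref{thm:easy}. Since $h$ may be exponentially small, an absolute error bound of the usual kind is of no use. The next two lemmas are proved in Appendix~\ref{app:easy}.

\begin{lem}\label{lem:lower}
There is a polynomial $p$ such that $h=0$ or $h\ge2^{-p(\sigma)}$.
\end{lem}

Let $\beta$ be the total inflow rate. Let $\mu_a$ be the sum of the rate constants of the first-order reactions that consume $S_a$, and let $c_a\ge0$ be the rate constant of $2S_a\to\emptyset$. Then
\[
\lambda(x)=\beta+\sum_a\bigl(\mu_ax_a+c_ax_a(x_a-1)\bigr).
\]
Divide each interval $[t_{k-1},t_k]$ into $M$ equal steps. For a step of length $\tau$, put $K_a=\min\{\lfloor1/(2c_a\tau)\rfloor,M^2\}$, with $1/0=\infty$, and define
\begin{align}
D(x)&=e^{-\tau\beta}\prod_a\frac{(K_a)_{x_a}}{\bigl(K_a(1+\tau\mu_a)\bigr)^{x_a}},\label{eq:D}\\
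E(x,y)&=\sum_{r\,:\,x+\sum_\ell r_\ell\xi_\ell=y}\ \prod_\ell\frac{(\tau\kappa_\ell)^{r_\ell}}{r_\ell!}\prod_a(x_a)_{\sum_\ell r_\ell\nu_{a\ell}} .\label{eq:E}
\end{align}
The sum is over vectors $r$ of nonnegative integers. It describes reactions that fire simultaneously on disjoint sets of molecules. Set
\begin{equation}\label{eq:hM}
h_M=\sum\ \prod_{j=0}^{nM}D_j(x^j)\prod_{j=0}^{nM-1}E_j(x^j,x^{j+1}).
\end{equation}
Here the sum is over sequences with $x^0=x_0$ and $L_kx^{kM}=v_k$ for all $k$. The subscript $j$ refers to the step that starts at grid point $j$, and $D_{nM}=D_{nM-1}$.

\begin{lem}\label{lem:disc}
Let $F$ be the event that at most one reaction fires in each step. There is a polynomial in $\sigma$ and $1/\eps$ such that, whenever $M$ exceeds it,
\[
|h_M-h|\le\eps h\qquad\text{and}\qquad \PP(\cE\cap F)\ge(1-\eps)h .
\]
\end{lem}

\subsection{Reduction to matchings}
\begin{prop}\label{prop:graph}
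In time polynomial in $\sigma$ and $M$ one can construct a weighted graph with matching sum $Z$ and a rational $c$ such that $h_M=c\,e^{-\beta(t_n+\tau_n)}Z$, where $\tau_n$ is the length of the last step. The graph is bipartite if the network is monomolecular.
\end{prop}
\begin{proof}
Summing \eqref{eq:E} gives
\[
\sum_{x,y}E(x,y)\frac{w^x}{x!}z^y=e^{q(w,z)},\qquad q(w,z)=\sum_aw_az_a+\tau\sum_\ell\kappa_\ell w^{\nu_\ell}z^{\nu'_\ell}.
\]
Hence $y!\,E(x,y)=\partial_w^x\partial_z^ye^{q}(0,0)$. By \eqref{eq:types}, $q$ is a quadratic polynomial with nonnegative coefficients and no constant term. Take $x_a$ vertices labelled $w_a$ and $y_a$ vertices labelled $z_a$, for each $a$. Weight each vertex by the corresponding first derivative of $q$ at zero, and each pair of vertices by the corresponding second derivative. By the product rule, $y!\,E(x,y)$ is the matching sum of this graph.

For each grid point $j$ and species $a$ we now create \emph{channels}, each consisting of an entry vertex and an exit vertex.
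\begin{itemize}
\item If the data prescribe $x^j_a$, there are exactly that many channels.
\item Otherwise there are $K_a$ channels, and the two vertices of each are joined by an \emph{idle} edge of weight $u=K_a(1+\tau\mu_a)$.
\end{itemize}
Delete the entries at $j=0$, and give the exits at $j=nM$ vertex weight one. Label the exits at $j$ by $w_a$ and the entries at $j+1$ by $z_a$, and weight and connect them according to the polynomial $q$ of step $j$.

Call a channel active if no idle edge of the matching covers it. Fix the active channels, and let $x^j_a$ be their numbers. The rest of the matching splits over the steps and contributes $\prod_jx^{j+1}!\,E_j(x^j,x^{j+1})$. For an unprescribed count $x$, the choice of the active channels, the idle edges and the factorial together give
\[
\binom{K_a}{x}u^{K_a-x}\,x!=u^{K_a}\,\frac{(K_a)_x}{u^{x}} .
\]
Up to the constant $u^{K_a}$, this is the factor of species $a$ in \eqref{eq:D}. For a prescribed count, the factorial and the factor in \eqref{eq:D} are known constants. This proves the identity. In a monomolecular network, every edge joins an entry to an exit.
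\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:easy}]
Lemmas~\ref{lem:md} and~\ref{lem:disc} and Proposition~\ref{prop:graph} give the estimator. Its failure probability can be made $\delta$ at an extra cost polynomial in $\log(1/\delta)$.

For sampling we use self-reduction \citep{JVV}. The number of molecules is at most $|x_0|$ plus twice the number of inflow events, and the latter is Poisson with mean $\beta t_n$. By Lemma~\ref{lem:lower}, there is thus a polynomial $N_0$ in $\sigma$ and $1/\eps$ such that $\PP^h(\sup_t|X(t)|>N_0)\le\eps$.

Draw the coordinates of $X$ at the grid points one at a time. Prescribing the coordinates already drawn, and a value in $\{0,\dots,N_0\}$ for the next one, gives another instance of the family, of polynomial size. Estimate these $N_0+1$ likelihoods with relative error $\eps/(nMd)$, taking $\delta$ small enough for a union bound, and draw the next value in proportion to the estimates. Coupling with the exact sequential sampler shows that the total error is $O(\eps)$.

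By Lemma~\ref{lem:disc}, $\PP^h(F)\ge1-\eps$. Given $F$ and the states at the grid points, the steps are independent. A step from $x$ to $y\ne x$ contains one jump, whose offset $t\in(0,\tau)$ has density proportional to $e^{-\lambda(x)t-\lambda(y)(\tau-t)}$. The other steps contain none. Filling in the path in this way adds an error $O(\eps)$.
\end{proof}

\section{Networks that are hard to condition}\label{sec:hard}

Fix a network $\cN$ with positive rational rate constants. Let $\mathcal{C}(\cN)$ be the family of instances with $n=1$ and $L_1=I$ whose network consists of one copy of $\cN$, any further species, and any conversions between old or new species.

\begin{thm}\label{thm:fixed}
The family $\mathcal{C}(\cN)$ is hard in each of the following cases.
\begin{enumerate}
\item[(a)] $\cN$ has no inflow and has an increasing reaction.
\item[(b)] $\cN$ has no outflow and has a decreasing reaction.
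\item[(c)] $\cN$ has no inflow and has a preserving reaction of order at least two.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:single}
If $\cN$ consists of a single reaction that is not of matching type, then $\mathcal{C}(\cN)$ is hard.
\end{thm}

\begin{cor}\label{cor:closed}
Suppose $\cN$ has neither inflow nor outflow. Then $\mathcal{C}(\cN)$ is tractable if all reactions of $\cN$ are conversions, and hard otherwise.
\end{cor}
\begin{proof}
A reaction that is not a conversion is increasing, decreasing, or preserving of order at least two. Apply Theorems~\ref{thm:easy} and~\ref{thm:fixed}.
\end{proof}

Most of our reductions start from \emph{$r$-dimensional matching}. The input has $r$ classes of $q$ elements each, and $m$ tuples, each containing one element of every class. A solution is a set of $q$ tuples that covers all elements. We may assume that every element lies in some tuple. The problem is NP-complete for $r=3$ \citep{Ka}, and for each larger $r$ by repeating a coordinate.

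\subsection{A timetable for one copy of the network}\label{sec:timetable}
The \emph{core} is $\cN$, possibly with some fixed conversions added among its species. Let $\lambda_0$ be its total inflow rate. From now on, $C$ denotes positive constants that depend only on the core.

Suppose we are given \emph{slots} $1,\dots,m$ and $Q$ \emph{ports}. A port is either a \emph{supplier} or a \emph{consumer}, and comes with a core species and a nonempty set of slots. Put
\begin{gather*}
N=m+Q,\qquad\Delta=N^2,\qquad\Gamma=N^4,\qquad R=N^{12},\qquad\gamma=1+6m\lambda_0,\\
\alpha_s=s\Gamma+(s-1)\Delta,\qquad\omega_s=\alpha_s+\Delta,\qquad T=\omega_m+\Gamma .
\end{gather*}
Slot $s$ is meant to occupy the interval $[\alpha_s,\omega_s]$. Note that $T\le3m\Gamma$, so $\lambda_0T\le\gamma\Gamma/2$.

A \emph{line of length $k$} is a chain of $k$ conversions through $k-1$ new species, in which all conversions but the first have rate constant $R$. We attach to the core a waste species $W$ and the following reactions.
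\begin{itemize}
\item Each supplier has its own species $U$. For each of its slots $s$, a line of length $R\alpha_s$ leads from $U$ to its core species. The first conversions of these lines have equal rate constants, with sum $R$.
\item Each consumer has its own species $V$ and a conversion $V\to W$ with rate constant $R$. For each of its slots $s$, a line of length $R(T-\omega_s)+1$ leads from its core species to $V$. The first conversion has rate constant $1/(mQ)$.
\item Each core species $a$ converts into $W$, at the rate that makes its total rate of leaving the core equal to a given $g_a\in[\gamma,C\gamma]$. Unless stated otherwise, $g_a=\gamma$.
\end{itemize}
Initially there is one molecule of each $U$ and nothing else. The event $\cE$ is that at time $T$ there is one molecule of each $V$ and nothing else. This instance belongs to $\mathcal{C}(\cN)$ and has size polynomial in $N$.

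On $\cE$, each port uses exactly one of its lines, and hence one of its slots. This assignment can be read off from the path. Let $x_s$ and $y_s$ be the complexes formed by the species of the suppliers and of the consumers that use slot $s$. Call a path \emph{regular} if
\begin{itemize}
\item for every $s$, the molecules using slot $s$ enter the core at a distance less than one from $\alpha_s$, or leave it at a distance less than one from $\omega_s$, as the case may be; and
\item the core is empty at some moment in each gap $[\omega_s+1,\alpha_{s+1}-1]$, $1\le s<m$.
\end{itemize}
Let $k_t(x,y)$ be the probability that the core, started in $x$ and receiving nothing, is in $y$ at time $t$ and no molecule has left it.

\begin{lem}\label{lem:time}
For $N$ large, the following hold.
\begin{enumerate}
\item[(i)] $\PP(\cE\text{ and the path is not regular})\le e^{-3\gamma\Gamma/4}$.
\item[(ii)] Along a regular path in $\cE$, no molecule enters or leaves the core during $[\alpha_s+1,\omega_s-1]$, and $y_s$ can be reached from $x_s$ by core reactions.
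\item[(iii)] Assign to each port one of its slots, with resulting complexes $x_s,y_s$. Suppose that the total intensity of core reactions and departures is at most $R$ in every state below some $x_s$ or $y_s$. Then, with probability at least
\[
e^{-\lambda_0T-CN\log N}\prod_{s\text{ used}}k_\Delta(x_s,y_s),
\]
the event $\cE$ occurs and, for each $s$, the core passes from $x_s$ at time $\alpha_s$ to $y_s$ at time $\omega_s$ with no molecule entering or leaving.
\end{enumerate}
\end{lem}

The proof is in Appendix~\ref{app:time}. The condition on the intensity in (iii) holds for large $N$ in all our applications.

\subsection{Reactions that change the number of molecules}
Call a reaction $\nu\to\nu'$ of $\cN$ \emph{rigid} if it has the following property. Whenever $x_s\le\nu$, $y_s\le\nu'$, each $y_s$ can be reached from $x_s$ in $\cN$, and
\begin{equation}\label{eq:totals}
\sum_sx_s=q\nu,\qquad\sum_sy_s=q\nu'
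\end{equation}
for an integer $q$, every pair $(x_s,y_s)$ is $(0,0)$ or $(\nu,\nu')$.

\begin{lem}\label{lem:rigid}
If $\cN$ has a rigid reaction with $|\nu|+|\nu'|\ge3$, then $\mathcal{C}(\cN)$ is hard.
\end{lem}
\begin{proof}
Reduce from $r$-dimensional matching with $r=|\nu|+|\nu'|$, and take $\cN$ as the core. Associate one class with each molecule of $\nu$ and one with each molecule of $\nu'$. The slots are the tuples. Each element becomes a supplier or consumer of the species of its class, and its slots are the tuples that contain it. Then $x_s\le\nu$, $y_s\le\nu'$ and \eqref{eq:totals} hold on $\cE$. By Lemma~\ref{lem:time}(ii) and rigidity, the slots used by a regular path in $\cE$ form a solution.

Conversely, a solution gives an assignment with $q$ used slots, each with $(x_s,y_s)=(\nu,\nu')$. Letting the reaction fire once shows that $k_\Delta(\nu,\nu')\ge e^{-C\gamma\Delta}$. By Lemma~\ref{lem:time}(iii),
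\[
h\ge\exp\bigl(-\gamma\Gamma/2-CN\log N-C\gamma N^3\bigr)\ge e^{-2\gamma\Gamma/3}
\]
for large $N$. Let $\theta$ be a power of two within a factor $4$ below the right-hand side. Then (H1) holds, and (H2) follows from Lemma~\ref{lem:time}(i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}(a) and (b)]
In case (a), take an increasing reaction $\nu\to\nu'$ with $|\nu|$ minimal. Then $|\nu|\ge1$, so $|\nu|+|\nu'|\ge3$. We check rigidity. If $|x_s|<|\nu|$, no increasing reaction can fire, so $|y_s|\le|x_s|$. Therefore
\[
|y_s|-|x_s|\le(|\nu'|-|\nu|)\,\ind\{x_s=\nu\}
\]
for every $s$. Summing and using \eqref{eq:totals}, we find at least $q$ slots with $x_s=\nu$. So there are exactly $q$, and the others have $x_s=0$ and hence $y_s=0$. By \eqref{eq:totals} again, the $q$ slots have $y_s=\nu'$.

In case (b), take a decreasing reaction with $|\nu'|\ge1$ minimal. After the last decreasing reaction of any sequence, at least $|\nu'|$ molecules remain. So $|y_s|<|\nu'|$ implies that no decreasing reaction has fired, and that $|x_s|\le|y_s|$. The previous argument now applies with inputs and outputs exchanged.
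\end{proof}

\subsection{Reactions that preserve the number of molecules}
A preserving reaction need not be rigid, because conversions in $\cN$ may have the same effect. Instead, we use it to make molecules survive better in groups than alone.

Assume (c). By (a), we may also assume that $\cN$ has no increasing reaction. Here $\lambda_0=0$ and $\gamma=1$. Suppose that the core contains all conversions between its $d_0\ge2$ species. On the finite set $\{|x|=j\}$, $k_t$ is then the exponential of an irreducible matrix with nonnegative off-diagonal entries. Let $\varrho(j)$ be its Perron eigenvalue. For bounded $j\ge1$, Perron--Frobenius theory gives
\begin{equation}\label{eq:PF}
C^{-1}e^{t\varrho(j)}\le k_t(x,y)\le Ce^{t\varrho(j)},\qquad |x|=|y|=j,\quad t\ge1 .
\end{equation}

\begin{lem}\label{lem:bind}
The added conversions and the rates $g_a\ge1$ can be chosen such that, for some $j_0\ge2$ and $\eta>0$,
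\[
\varrho(j)\le\frac{j}{j_0}\,\varrho(j_0)-\eta,\qquad1\le j<j_0 .
\]
\end{lem}
\begin{proof}
Let $l$ be a positive rational vector and $\Omega$ a large integer. Add the conversions $a\to b$ with rate constants $\Omega l_a/(d_0l_b)$, and put
\[
g_a=g+\Omega-\sum_{b=1}^{d_0}\frac{\Omega l_a}{d_0l_b},
\]
where the integer $g$ is so large that all $g_a\ge1$. Conjugate the generator of $k_t$ on $\{|x|=j\}$ by the function $x\mapsto l^x$. The result is $-gjI+\Omega\mathcal{M}+\mathcal{B}$. Here $\mathcal{M}$ generates $j$ independent molecules, each redrawing its species uniformly at rate one. The matrix $\mathcal{B}$ comes from $\cN$ and does not depend on $\Omega$ or $g$. Its row sums are $\sum_\ell\lambda_\ell(x)b_\ell$, where $b_\ell=l^{\xi_\ell}-1$ for a preserving reaction and $b_\ell=-1$ for a decreasing one.

The eigenvalue $0$ of $\mathcal{M}$ is simple, and its other eigenvalues have negative real part. Its stationary law is the uniform multinomial law, under which $\lambda_\ell$ has mean $\kappa_\ell(j)_{|\nu_\ell|}d_0^{-|\nu_\ell|}$. First-order perturbation of a simple eigenvalue \citep[Chapter II]{Kt} gives, as $\Omega\to\infty$,
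\[
\varrho(j)=-gj+\sum_\ell\kappa_\ell(j)_{|\nu_\ell|}d_0^{-|\nu_\ell|}b_\ell+O(1/\Omega).
\]
Let $\ell_1$ be a preserving reaction of order $j_1\ge2$. There is no inflow, and the first-order reactions contribute linearly in $j$. Hence
\[
\frac{\varrho(j_1)}{j_1}-\varrho(1)=\sum_{\ell\,:\,|\nu_\ell|\ge2}\kappa_\ell(j_1-1)_{|\nu_\ell|-1}d_0^{-|\nu_\ell|}b_\ell+O(1/\Omega).
\]
Take $l_a=u^{\xi_{a\ell_1}}$. As $u\to\infty$ we have $b_{\ell_1}\to\infty$, while $b_\ell\ge-1$ for all $\ell$. So the difference is positive if first $u$ and then $\Omega$ is chosen large. Let $j_0$ be the smallest maximiser of $\varrho(j)/j$ on $\{1,\dots,j_1\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}(c)]
Fix the core of Lemma~\ref{lem:bind} and reduce from $2j_0$-dimensional matching. The slots are the tuples. The elements of $j_0$ classes become suppliers, and the other elements become consumers, all of the first core species. As before, the slots of an element are the tuples that contain it.

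No reaction increases the number of molecules, and on $\cE$ this number is $qj_0$ at both $0$ and $T$. So no decreasing reaction fires on $\cE$. Along a regular path in $\cE$, the core therefore holds exactly $j_s:=|x_s|=|y_s|\le j_0$ molecules throughout $[\alpha_s+1,\omega_s-1]$. If every $j_s$ is $0$ or $j_0$, the used slots form a solution.

Condition on the lines taken by the suppliers and on their entry times. These do not depend on the core, and they determine the $j_s$. Suppose that some $j_s$ is neither $0$ nor $j_0$. Since $\sum_sj_s=qj_0$, Lemma~\ref{lem:bind} gives $\sum_{s\text{ used}}\varrho(j_s)\le q\varrho(j_0)-\eta$. Apply the Markov property at the times $\alpha_s+1$, together with \eqref{eq:PF}. The conditional probability of a regular path in $\cE$ is at most
\[
\prod_{s\text{ used}}Ce^{(\Delta-2)\varrho(j_s)}\le\exp\bigl(\Delta q\varrho(j_0)-\eta N^2+CN\bigr).
\]
On the other hand, if a solution exists, Lemma~\ref{lem:time}(iii) and \eqref{eq:PF} give
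\[
h\ge\exp\bigl(\Delta q\varrho(j_0)-CN\log N\bigr).
\]
Let $\theta$ be a power of two within a factor $4$ below this bound. It is computable in polynomial time, because $\varrho(j_0)$ is a fixed algebraic number. We have $\theta\ge e^{-CN^3}$, while irregular paths in $\cE$ have probability at most $e^{-3N^4/4}$. So (H1) and (H2) hold for large $N$.
\end{proof}

\subsection{A single reaction}
\begin{proof}[Proof of Theorem~\ref{thm:single}]
If $\nu$ and $\nu'$ are both nonzero, Theorem~\ref{thm:fixed} applies. If $\nu=0$ and $|\nu'|\ge3$, the complexes reachable from $0$ are the multiples of $\nu'$, so the reaction is rigid. The same holds if $\nu'=0$ and $|\nu|\ge3$. Lemma~\ref{lem:rigid} covers both cases.

There remains $A+B\to\emptyset$, with rate constant $\kappa$. We reduce from 3-SAT and take the literals as slots. Each variable has a supplier and a consumer of $B$, whose slots are its two literals. Each clause has a supplier and a consumer of $A$, whose slots are its literals. Here $\gamma=1$ and
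\[
k_t(x,x)=\exp\bigl(-t(|x|+\kappa x_Ax_B)\bigr).
\]
On $\cE$ the reaction never fires, since the number of molecules is the same at $0$ and $T$. Along a regular path in $\cE$, the core is thus in state $x_s=y_s$ throughout $[\alpha_s+1,\omega_s-1]$. If no slot contains both species, declaring the literals that contain a $B$ false satisfies the formula. If some slot contains both, conditioning on the suppliers as above bounds the probability by $\exp(-(\Delta-2)(Q/2+\kappa))$.

Given a satisfying assignment, send each $B$ to a false literal and each $A$ to a true one. Lemma~\ref{lem:time}(iii) gives $h\ge\exp(-\Delta Q/2-CN\log N)$. Since $\kappa\Delta=\kappa N^2$, we conclude as in the previous proof.
\end{proof}

\subsection{Data generated by the network}
The observations used above are very unlikely under the model. For networks with many splitting reactions, typical observations are also difficult, under a standard cryptographic assumption.

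\begin{prop}\label{prop:typical}
Consider networks with reactions of the types $A\to B$, $A\to\emptyset$ and $A\to B+C$, and one complete observation $v$ drawn from the law of $X(T)$. Suppose that a polynomial-time algorithm samples from $\PP^h$ with total variation error at most $1/2$ on average over $v$. Then, given $G\in\{0,1\}^{p\times q}$ with $2^q\ge10(q+1)^p$, one can find distinct $z,z'\in\{0,1\}^q$ with $Gz=Gz'$, in polynomial time and with probability at least $1/4$.
\end{prop}
\begin{proof}
Start with one molecule of each of $U_1,\dots,U_q$, and use the reactions
\[
U_i\to\emptyset,\qquad U_i\to Y_{i,1},\qquad Y_{i,j}\to Y_{i,j+1}+G_{ji}V_j\ \ (j\le p),\qquad Y_{i,p+1}\to\emptyset,
\]
all with rate one. Put $z_i=1$ if the second reaction fires, and $z_i=0$ otherwise. By Markov's inequality, only the species $V_j$ remain at $T=10q(p+2)$ with probability at least $9/10$. In that case their counts are $Gz$.

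Simulate $X$, pass $X(T)$ to the algorithm, and read $z'$ from its output. For an exact sampler, $z$ and $z'$ are independent and identically distributed given $X(T)$. The probability that only the $V_j$ remain and $z=z'$ is then at most $(q+1)^p2^{-q}\le1/10$. So we succeed with probability at least $8/10-1/2$.
\end{proof}

Let the columns of $G$ hold the binary digits of the columns of a random matrix modulo a suitable integer. Then $z-z'$ solves the short integer solution problem. By \citet{Aj}, this would give polynomial-time approximations, within polynomial factors, to worst-case lattice problems.

\section{Observations that confound species}\label{sec:obs}

If the row space of a matrix is spanned by coordinate vectors, the matrix carries the same information as a coordinate observation. All other matrices lead to hardness. The simplest example is the total $X_A+X_B$ of two species.

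\begin{thm}\label{thm:obs}
Let $L_0$ be a fixed rational matrix whose row space is not spanned by coordinate vectors. Consider networks of conversions in which $L_0$ is applied to the counts of a fixed tuple of species at $t_1,\dots,t_{n-1}$, and all species are counted at $t_n$. This family is hard.
\end{thm}
\begin{proof}
Delete the zero columns of $L_0$. The remaining matrix has a nontrivial kernel, in which no vector has a support of size one. Choose a primitive integer kernel vector $w$ with minimal support, of size $p\ge2$, and with a positive coordinate. Write $w=w^+-w^-$ for its positive and negative parts. By minimality, a complex $x$ supported in the support of $w$ satisfies $L_0x=L_0w^-$ only if $x=w^-+zw$ for an integer $z\ge0$.

Take as core the observed species, with no reactions, and reduce from $2p$-dimensional matching. The slots are the tuples. Associate two classes with each species $a$ in the support of $w$. An element of the first class whose set of tuples is $S$ gives $|S|w_a^-+w_a\ge0$ suppliers of $a$, each with set of slots $S$. An element of the second class gives consumers in the same way. In addition to the observation at $T$, require that $L_0$ applied to the core equals $L_0w^-$ at each time $\alpha_s+2$.

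Along a regular path that agrees with the data, the core is in state $x_s=y_s$ at time $\alpha_s+2$. So $x_s=y_s=w^-+z_sw$ with integers $z_s\ge0$. The sets $S$ of one class partition the slots. Counting the ports of an element therefore gives
\[
\sum_{s\in S}(w_a^-+z_sw_a)=|S|w_a^-+w_a,\qquad\text{that is,}\qquad\sum_{s\in S}z_s=1 .
\]
Hence $\{s:z_s=1\}$ is a solution.

Conversely, a solution gives an assignment with $x_s=y_s=w^+$ on its tuples and $x_s=y_s=w^-$ on the others. The event in Lemma~\ref{lem:time}(iii) then agrees with all the data, and $k_\Delta(x,x)=e^{-\Delta|x|}$. So $h\ge e^{-CN^3}$, and Lemma~\ref{lem:time}(i) gives (H2).
\end{proof}

\section{Discussion}\label{sec:disc}

The boundary of tractability is not linearity. The nonlinear reaction $2A\to\emptyset$ is tractable, while the first-order reaction $A\to A+B$ is not. Nor is it the amount of missing information. Any number of species may be hidden, but two species may not be confounded. For the hard families, Proposition~\ref{prop:conseq} shows that a guarantee for guided simulation must restrict the network or the data, unless $\mathrm{NP}=\mathrm{RP}$.

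Three limitations should be kept in mind. First, Theorem~\ref{thm:easy} has large exponents, and we do not propose it as a practical algorithm. Second, the classification concerns the worst case over growing systems of conversions. Proposition~\ref{prop:typical} treats typical data for one family only.

Third, the classification by reaction types is complete, but the one for networks with fixed rate constants is not. Theorems~\ref{thm:easy} and~\ref{thm:fixed} settle all networks without inflow and outflow, and some others. They leave open, for example, $\{\emptyset\to A,\ A\to2A\}$ and $\{A\to\emptyset,\ 2A\to A\}$, in which a monomolecular reaction has the same net effect as a hard one. We conjecture that $\mathcal{C}(\cN)$ is hard whenever some reaction of $\cN$ is not of matching type.

\appendix

\section{Proofs for Section~\ref{sec:easy}}\label{app:easy}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
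Suppose $h>0$ and take a path in $\cE$. Let each reaction consume specific molecules and produce new ones. Cut the lifetime of every molecule at the observation times. This gives \emph{segments}, directed forward in time and labelled by a species and an observation interval. They are the edges of a graph with three kinds of vertices:
\begin{itemize}
\item reactions;
\item passages of a hidden molecule through a time $t_k$ with $0<k<n$;
\item terminals of degree one, where a segment begins or ends at $0$, at $t_n$, or at a time when its species is counted.
\end{itemize}
Conversely, take any graph of this kind that has no directed cycle and has the terminals required by $x_0$ and the data. Ordering the reactions of each interval topologically gives a feasible sequence of reactions that agrees with the data.

By \eqref{eq:types}, all degrees are at most two. Delete the components that contain no required terminal. At most $|x_0|+2\sum_k|v_k|$ components remain, and each is a path when directions are ignored. Traverse such a component. If two segments have the same label and are traversed in the same direction, delete the stretch between them and merge them. This preserves the types of the remaining vertices and creates no cycle. In the end each component has at most $2nd$ segments.

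So the data can be explained by polynomially many reactions, say $j_k$ in the $k$th interval. Along this sequence, $\lambda$ is bounded by a polynomial $\Lambda$ in $\sigma$. Therefore
\[
h\ge e^{-\Lambda t_n}\prod_{k=1}^n\frac{\bigl((t_k-t_{k-1})\min_\ell\kappa_\ell\bigr)^{j_k}}{j_k!}\ge2^{-p(\sigma)} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:disc}]
Let $O(x,y)=\sum_\ell\lambda_\ell(x)\ind\{y=x+\xi_\ell\}$. We first note that
\begin{equation}\label{eq:sandwich}
I+\tau O\le E\le e^{\tau O}.
\end{equation}
The left side consists of the terms of \eqref{eq:E} with $|r|\le1$. For the right side, the reactions in $r$ can be ordered in $|r|!/r!$ ways. In each order, the product of their intensities is at least $\prod_\ell\kappa_\ell^{r_\ell}\prod_a(x_a)_{\sum_\ell r_\ell\nu_{a\ell}}$, since products of earlier reactions only add to the available molecules.

By \eqref{eq:sandwich}, $h=0$ implies $h_M=0$. So assume $h>0$ and put $\zeta=\eps2^{-p(\sigma)}/20\le\eps h/20$. Below, $P$ denotes polynomials in $\sigma$ and $1/\eps$ that do not depend on $M$, and $M$ is taken larger than finitely many of them.

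\emph{Step 1: truncation.} Put $W(x,y)=D(x)E(x,y)$. The total weight that $W(x,\cdot)$ gives to $i$ inflow events is
\[
e^{-\tau\beta}\frac{(\tau\beta)^i}{i!}\prod_a\ \sum_{j\ge0}\frac{(K_a)_{x_a}}{K_a^{x_a}}\,\frac{(x_a)_{2j}}{j!}\,(\tau c_a)^j(1+\tau\mu_a)^{-2j}.
\]
Use $\tau c_a\le1/(2K_a)$ and the fact that $(K)_x/K^x$ decreases in $x$. The $j$th summand is then at most
\[
\frac{(x_a)_{2j}}{2^jj!}\,\frac{(K_a)_{x_a-j}}{K_a^{x_a}} .
\]
This is the probability that $x_a$ balls, thrown into $K_a$ boxes, form $j$ pairs and are otherwise alone. So each sum is at most one. Thus $W$ is substochastic, and its weights for the number of inflow events are dominated by the Poisson probabilities of the true process.

Choose $i_0\le P$ such that a Poisson variable with mean $\beta t_n$ exceeds $i_0$ with probability at most $\zeta$. Add the number $i$ of inflow events to the state, and restrict all kernels to $i\le i_0$ and $|x|\le|x_0|+2i$. This changes $h$ and $h_M$ by at most $\zeta$. Since $i$ never decreases, restriction commutes with products of kernels, and \eqref{eq:sandwich} persists.

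On the restricted space, $\lambda\le\Lambda$ for some $\Lambda\le P$. Also $|1/(2K_a)-\tau c_a|\le P/M^2$. Expanding the logarithm of \eqref{eq:D} gives
\[
|\log D(x)+\tau\lambda(x)|\le P/M^2 .
\]
In particular, the last factor $D_{nM}$ in \eqref{eq:hM} lies in $[e^{-P/M},1]$.

\emph{Step 2: one observation interval.} Let its length be $t=M\tau$. Put $H=\mathrm{diag}(\Lambda-\lambda)$ and $U=O+H$. This is a nonnegative matrix with row sums at most $\Lambda$, and the true transition kernel is
\[
\Pi=e^{-t\Lambda}\sum_{k\ge0}\frac{M^k}{k!}\,\tau^kU^k .
\]
By \eqref{eq:sandwich},
\[
I+\tau U\le e^{\tau H}E\le e^{\tau H}e^{\tau O}\le\sum_{k\ge0}\tau^kU^k .
\]
Raising this to the power $M$ gives
\begin{equation}\label{eq:series}
e^{-P/M}\sum_{k\ge0}\binom Mk\tau^kU^k\ \le\ e^{t\Lambda}W^M\ \le\ e^{P/M}\sum_{k\ge0}\binom{M+k-1}{k}\tau^kU^k .
\end{equation}
For $k\le J\le M/2$, both binomial coefficients are within a factor $e^{J^2/M}$ of $M^k/k!$. If $\tau\Lambda\le1/4$, the terms with $k>J$ in each of the three series have row sums adding up to at most
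\[
2^{-J}(1-2\tau\Lambda)^{-M}\le2^{-J}e^{4t\Lambda}.
\]
Choose $J\le P$ such that this is at most $\zeta/(2n)$. With $\delta=(J^2+P)/M$ we obtain
\begin{equation}\label{eq:compare}
W^M\le e^{\delta}\Pi+\Xi,\qquad\Pi\le e^{\delta}W^M+\Xi',
\end{equation}
where $\Xi,\Xi'\ge0$ have row sums at most $\zeta/n$.

\emph{Step 3: all intervals.} The restricted versions of $h$ and $h_M$ are products of such kernels and of projections onto the data, apart from the factor $D_{nM}$. All these factors are substochastic. Replacing the $n$ kernels one at a time by means of \eqref{eq:compare}, and undoing the truncation, gives
\[
h_M\le e^{(n+1)\delta}(h+2\zeta),\qquad h\le e^{(n+1)\delta}(h_M+2\zeta).
\]
The first claim follows once $(n+1)\delta\le\eps/10$.

For the second claim, let $W'$ be the true kernel of one step, restricted to paths with at most one reaction. Then $W'\ge e^{-\tau\Lambda}(I+\tau U)$. So the lower bound in \eqref{eq:series} holds for $W'$, and hence so does the second inequality in \eqref{eq:compare}. Step 3 now gives $h\le e^{(n+1)\delta}(\PP(\cE\cap F)+2\zeta)$.
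\end{proof}

\section{Proof of Lemma~\ref{lem:time}}\label{app:time}

(i) Drive each supplier by its own Poisson process of rate $R$. Do the same for each of the first $Q$ molecules that leave the core along a line, starting at the time of departure. On $\cE$ no further molecule leaves. By Bernstein's maximal inequality, each such process $Y$ satisfies
\begin{equation}\label{eq:clock}
|Y(u)-Ru|<R\qquad\text{for all }u\le T,
\end{equation}
except with probability $2e^{-R/(3T)}$.

Suppose that \eqref{eq:clock} holds for all of them. A supplier using slot $s$ enters at a time $u$ with $Y(u)=R\alpha_s$, so $|u-\alpha_s|<1$. A molecule that leaves at time $u$ along a line for slot $s$ is in $V$ at time $T$ only if $Y(T-u)=R(T-\omega_s)$, so $|u-\omega_s|<1$. On $\cE$, therefore, nothing leaves the core during a gap.

A nonempty core loses molecules at rate at least $\gamma$. So the probability that it stays nonempty throughout a given gap without losing one is at most $e^{-\gamma(\Gamma-2)}$. Altogether, irregular paths in $\cE$ have probability at most
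\[
4Qe^{-R/(3T)}+me^{-\gamma(\Gamma-2)} .
\]
Since $R/(3T)\ge N^7/9$ and $\gamma\Gamma\le CN^5$, this is at most $e^{-3\gamma\Gamma/4}$ for large $N$.

(ii) The first assertion is part of regularity. For the second, the core is empty at $0$, at $T$ and at some moment in each gap. Between the two such moments around slot $s$, it receives $x_s$ and loses $y_s$. Supplying these molecules earlier and removing them later disables no reaction. So the reactions that fired in between lead from $x_s$ to $y_s$.

(iii) We use that a Poisson variable with mean in $[k-1,k+1]$ equals $k\ge2$ with probability at least $c/\sqrt k$, for an absolute constant $c>0$. Impose the following requirements.
\begin{itemize}
\item Each supplier takes its assigned line and enters during $(\alpha_s-1/R,\alpha_s)$. This has probability at least $c/(m\sqrt{RT})$ per supplier.
\item Nothing else happens in the core during that window. This has conditional probability at least $e^{-1}$ per used slot.
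\item In each used slot, the core passes from $x_s$ to $y_s$ during $[\alpha_s,\omega_s]$ and no molecule leaves. This contributes $k_\Delta(x_s,y_s)$.
\item During $(\omega_s,\omega_s+1/R)$ the molecules of $y_s$ leave along their assigned lines, and nothing else happens in the core. This contributes at least $e^{-1}(mQR)^{-|y_s|}/|y_s|!$ per used slot.
\item Each of these molecules is in its species $V$ at time $T$. This contributes at least $c/\sqrt{RT}$ per consumer.
\item No inflow fires at any other time, when the core is empty. This contributes at least $e^{-\lambda_0T}$.
\end{itemize}
At most $Q$ slots are used. The product of these bounds is therefore at least
\[
e^{-\lambda_0T}R^{-CQ}\prod_{s\text{ used}}k_\Delta(x_s,y_s),
\]
which proves the claim.\qed

\begin{thebibliography}{99}

\bibitem[Ajtai(1996)]{Aj} Ajtai, M. (1996). Generating hard instances of lattice problems. \emph{Proceedings of STOC}, 99--108.

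\bibitem[Alaniz et al.(2022)]{Al} Alaniz, R. M., et al. (2022). Reachability in restricted chemical reaction networks. arXiv:2211.12603.

\bibitem[Bravyi and Gosset(2017)]{BG} Bravyi, S. and Gosset, D. (2017). Polynomial-time classical simulation of quantum ferromagnets. \emph{Physical Review Letters} 119, 100503.

\bibitem[Corstanje and van der Meulen(2023)]{CM} Corstanje, M. and van der Meulen, F. (2023). Guided simulation of conditioned chemical reaction networks. arXiv:2312.04457.

\bibitem[Esparza(1997)]{Es} Esparza, J. (1997). Petri nets, commutative context-free grammars, and basic parallel processes. \emph{Fundamenta Informaticae} 31, 13--25.

\bibitem[Fearnhead(2008)]{Fe} Fearnhead, P. (2008). Computational methods for complex stochastic systems: a review of some alternatives to MCMC. \emph{Statistics and Computing} 18, 151--171.

\bibitem[Georgoulas et al.(2017)]{GHS} Georgoulas, A., Hillston, J. and Sanguinetti, G. (2017). Unbiased Bayesian inference for population Markov jump processes via random truncations. \emph{Statistics and Computing} 27, 991--1002.

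\bibitem[Golightly and Sherlock(2019)]{GS} Golightly, A. and Sherlock, C. (2019). Efficient sampling of conditioned Markov jump processes. \emph{Statistics and Computing} 29, 1149--1163.

\bibitem[Jahnke and Huisinga(2007)]{JH} Jahnke, T. and Huisinga, W. (2007). Solving the chemical master equation for monomolecular reaction systems analytically. \emph{Journal of Mathematical Biology} 54, 1--26.

\bibitem[Jerrum et al.(1986)]{JVV} Jerrum, M., Valiant, L. and Vazirani, V. (1986). Random generation of combinatorial structures from a uniform distribution. \emph{Theoretical Computer Science} 43, 169--188.

\bibitem[Jerrum et al.(2004)]{JSV} Jerrum, M., Sinclair, A. and Vigoda, E. (2004). A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. \emph{Journal of the ACM} 51, 671--697.

\bibitem[Karp(1972)]{Ka} Karp, R. M. (1972). Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, 85--103. Plenum.

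\bibitem[Kato(1966)]{Kt} Kato, T. (1966). \emph{Perturbation Theory for Linear Operators}. Springer.

\bibitem[Liu and Meng(2026)]{LM} Liu, C. and Meng, B. (2026). A simplified proof of the FPRAS for counting perfect matchings. arXiv:2610.26803.

\bibitem[Motes et al.(2014)]{Mo} Motes, K. R., Gilchrist, A., Dowling, J. P. and Rohde, P. P. (2014). Scalable boson sampling with time-bin encoding using a loop-based architecture. \emph{Physical Review Letters} 113, 120501.

\bibitem[Oh et al.(2009)]{ORS} Oh, S., Russell, S. and Sastry, S. (2009). Markov chain Monte Carlo data association for multi-target tracking. \emph{IEEE Transactions on Automatic Control} 54, 481--497.

\bibitem[OpenAI(2026)]{OA} OpenAI (2026). A fully polynomial randomized approximation scheme for perfect matchings in general graphs. Preprint, 23 September 2026, github.com/openai/math.

\bibitem[Rathinam and Yu(2023)]{RY} Rathinam, M. and Yu, M. (2023). Stochastic filtering of reaction networks partially observed in time snapshots. arXiv:2307.16734.

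\bibitem[Sheldon et al.(2013)]{Sh} Sheldon, D., Sun, T., Kumar, A. and Dietterich, T. (2013). Approximate inference in collective graphical models. \emph{Proceedings of ICML}.

\bibitem[Soloveichik(2008)]{So} Soloveichik, D. (2008). Robust stochastic chemical reaction networks and bounded tau-leaping. arXiv:0803.1030.

\end{thebibliography}
\end{document}
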